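# Which Robustness Margins Can Drive Adaptive Control? Limits of Worst-Case Redesign from the System Level Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We will study adaptive controllers that keep the set of all linear models consistent with the data and repeatedly minimize a worst-case robustness margin over it, with no added probing. Ho and Doyle proved that their system level scheme of this kind is stable when the initial margin is below 1, and suggested that this hypothesis is inessential. We show that the threshold 1 cannot be raised. For every norm on a state space of dimension at least two and every $a>1$, there is a polytope of unstable, fully actuated plants with initial margin $a$ on which the scheme never applies an input, whatever its horizon. We then determine which margins avoid such failures at horizon one. Among matrix norms that are defined for all sizes and unaffected by zero padding, worst-case redesign with a small input penalty stabilizes every polytope of fully actuated plants if and only if the norm is a weighted Frobenius norm. Finally, a centralized scheme with a Frobenius margin, restarted once per horizon and with horizon and weights chosen from the prior polytope, stabilizes every polytope of stabilizable plants under adversarial disturbances with a known bound. Splitting a worst-case design into independent columns can destroy stability, even with the Euclidean norm.

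## I. INTRODUCTION

A natural way to combine learning with robust control is to discard the models that contradict the data and design for the worst model that remains. The idea goes back at least to [3] and underlies robust adaptive predictive control, where a robustly stabilizing gain for the initial model set is usually assumed [4]. Ho and Doyle [1] gave it a scalable form using System Level Synthesis (SLS) [2]. Their stability proof needs an initial robustness margin $\lambda_0<1$. Their simulation succeeds with $\lambda_0=4$, and they read this as evidence that the technique does not depend on the hypothesis.

Later work handles large uncertainty by other means: deliberate excitation [5], control of one selected consistent model [6], [7], or nonlinear dynamic feedback built from a finite cover of the model set [8]. For scalar systems with an unknown pole, selecting a consistent model is even minimax optimal [9]. None of these results decides whether worst-case redesign itself survives large uncertainty. There is reason for doubt, since cautious stochastic controllers are known to turn off [10].

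Our contribution is three-fold.

1. The hypothesis $\lambda_0<1$ of [1] cannot be relaxed to any larger threshold, for any norm in dimension at least two and any horizon (Thm. V.2).
2. At horizon one and in dimension at least three, *every* matrix norm fails on some polytope of fully actuated plants, unless it equals a weighted Frobenius norm on all singular matrices (Thm. VII.1). Weighted Frobenius norms with a small input penalty succeed on all such polytopes (Thm. VII.2).
3. With a suitable horizon, weights and periodic restart, centralized worst-case redesign stabilizes every polytope of stabilizable plants (Thm. VII.4). The plants need not share a stabilizing gain or a Lyapunov function.

Two tools are borrowed. The second result rests on the Kakutani–James characterization of Euclidean spaces [11], [12]. We count informative measurements by the determinant argument used for the eluder dimension of linear classes [13].

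## II. A MOTIVATIONAL EXAMPLE: A 5-LINK RING SYSTEM

Close the chain of [1] into a ring and give every subsystem its own actuator:

$$x^j_{t+1}=\alpha_1x^{j-1}_t+\alpha_2x^j_t+\alpha_3x^{j+1}_t+u^j_t+w^j_t,\qquad j\in\mathbb Z/5 .$$

We know that $\|w_t\|_1\le1$, that $\alpha\ge0$, and that $\alpha_1+\alpha_2+\alpha_3=a:=1.05$. Every model therefore satisfies $A\mathbf 1=a\mathbf 1$, so this unstable mode is known exactly.

At horizon one, the scheme of [1] applies $u_t=Kx_t$, where $K$ minimizes the worst-case $\ell_1$-induced norm of $A+K$. The gain $K=0$ has margin $a$. At the three vertices of the polytope, the $i$-th column of $A$ equals $ae_{i-1}$, $ae_i$ and $ae_{i+1}$. If $h$ is the $i$-th column of $K$, the inequality $|h_j+a|+2|h_j|\ge a+|h_j|$ gives

$$\frac13\sum_{j=i-1}^{i+1}\|h+ae_j\|_1\ \ge\ a+\frac13\|h\|_1 .$$

Hence $K=0$ is the only minimizer. The argument works column by column, so it also covers the distributed scheme of [1], whose stability proof uses these absolute column sums. By transposition it covers the $\ell_\infty$-induced norm.

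Starting from $x_0=\mathbf 1$ with $w=0$, all models predict the data exactly. Nothing is learned, and $x_t=a^t\mathbf 1$.

Small perturbations need not help. For the true parameter $\alpha=(a/3,a/3,a/3)$, the other four modes are stable, and the models differ only on those modes. So there is $c>0$ such that no model is ever discarded when $\|w_t\|_1\le c$ and $x_0$ lies within $c$ of a multiple of $\mathbf 1$.

Geometrically, $-K$ is the center of the smallest ball around the model set. In a non-Euclidean norm this center can lie outside the convex hull of the set [14]. In the Frobenius norm it is the average of the three vertices, which cancels the unstable mode in one step. We will see that this contrast is general.

## III. PROBLEM STATEMENT

Consider the system

$$x_{t+1}=A(\alpha^*)x_t+B(\alpha^*)u_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,$$

where $\Theta(\alpha)=[A(\alpha)\ \ B(\alpha)]$ is linear in $\alpha\in\mathbb R^p$. The constant parameter $\alpha^*$ lies in a known polytope $\mathcal P_0$. The disturbance lies in a known compact convex set $\mathcal W\ni0$. With $\zeta_s=(x_s,u_s)$, the consistent parameters at time $t$ form the compact convex set

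$$\mathcal P_t=\{\alpha\in\mathcal P_0:\ x_{s+1}-\Theta(\alpha)\zeta_s\in\mathcal W\ \text{ for all }s<t\}.$$

A plant is *fully actuated* if $B$ has rank $n$. Such a plant, if known, admits a gain with $A+BK=0$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $\langle X,Y\rangle=\operatorname{tr}X^\top Y$, and $\mathbb R_+=[0,\infty)$. Unit vectors are Euclidean unit vectors. Let $\eta=\max_{w\in\mathcal W}|w|$. Let $\kappa\ge1$ bound $\|\Theta(\alpha)\|_2$ on $\mathcal P_0$, and let $D>0$ bound the Frobenius diameter of $\Theta(\mathcal P_0)$.

A *response* of horizon $T$ consists of matrices $R(k),M(k)$, $1\le k\le T$, with $R(1)=I$. Setting $R(T+1)=0$, its residuals are

$$\Delta_k(\alpha)=R(k+1)-A(\alpha)R(k)-B(\alpha)M(k).$$

Algorithm 1 of [1] fixes an induced matrix norm and, at each time, solves

$$\lambda_t=\min_{R,M}\ \max_{\alpha\in\mathcal P_t}\ \sum_{k=1}^T\|\Delta_k(\alpha)\| \tag{1}$$

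subject to an adaptation constraint that always admits $R_t=R_{t-1}$. It re-optimizes for performance only if $\lambda_t\le\lambda^*$, where $\lambda^*\le1$ is the desired margin. Its input is $u_t=\sum_kM_t(k)\hat\delta_{t+1-k}$ for an internal signal $\hat\delta$, which equals $x$ when $T=1$.

### A. Main Goal

We ask whether this scheme remains stable for $\lambda_0>1$ and, if it does not, whether a different margin would. For the second question we first take $T=1$ and allow an arbitrary norm on $\mathbb R^{n\times n}$, together with an input penalty $\sigma\ge0$:

$$u_t=K_tx_t,\qquad K_t\in\arg\min_K\ \max_{\alpha\in\mathcal P_t}\ \|A(\alpha)+B(\alpha)K\|^2+\sigma^2\|K\|_F^2 . \tag{2}$$

**Definition III.1.** A norm on $\mathbb R^{n\times n}$ is *stabilizing* if, for every polytope of fully actuated plants with $n$ states, there is $\sigma>0$ for which all closed-loop trajectories of (2) are bounded.

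**Definition III.2.** A *weighted Frobenius norm* is a norm $X\mapsto\|UXV\|_F$ with $U,V$ invertible.

## IV. OUTLINE OF THE APPROACH

### A. Ansatz: Comparing the Gradients of the Worst Models

Suppose that all consistent models satisfy $Av=2v$ and that the state lies along $v$. If the design returns $K=0$, the state grows and no model is discarded.

Let $G_i$ be gradients of the norm at the worst models $(A_i,B_i)$. The gain $K=0$ is optimal when a convex combination of the matrices $B_i^\top G_i$ vanishes. For the Frobenius norm, all vectors $G_iv$ are positive multiples of $v$. Optimality would then force $\bar B^\top v=0$ for an averaged plant, which is impossible in a convex set of fully actuated plants.

We will show in (Sec. V) that some alignment of this kind is necessary: without it, one can choose input matrices that make every nonzero gain harmful. In (Sec. VI) we reduce stability to the behavior of the controller at times when all models predict well. We combine both tools in (Sec. VII).

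For the positive results we use the standard formula for the subdifferential of a maximum [15]. Let $\mathcal P$ be compact, and let $J(\alpha,\Phi)$ be a convex quadratic in $\Phi$ with coefficients continuous in $\alpha$. If $\Phi$ minimizes $\max_{\alpha\in\mathcal P}J(\alpha,\Phi)$, then there is a finitely supported probability measure $\nu$ on $\mathcal P$ with

$$\mathbb E_\nu\nabla_\Phi J(\alpha,\Phi)=0. \tag{3}$$

## V. PREVENTING LEARNING THROUGH POLYTOPES OF INPUT MATRICES

Call a set $\mathcal G\subset\mathbb R^{n\times n}$ *aligned* if there are unit vectors $\xi,y$ such that $G\xi\in\mathbb R_+y$ for all $G\in\mathcal G$. In particular, a set with a common nonzero kernel vector is aligned.

**Lemma V.1.** If $\mathcal G$ is not aligned, there are $G_1,\dots,G_N\in\mathcal G$, an integer $m$ and polytopes $\mathcal B_1,\dots,\mathcal B_N\subset\mathbb R^{n\times m}$ with nonempty interior such that:

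1. every matrix in $\operatorname{conv}\bigcup_i\mathcal B_i$ has rank $n$;
2. for every $K\ne0$ there are $i$ and $B\in\mathcal B_i$ with $\langle G_i,BK\rangle>0$.

*Proof.* For each $G$, the pairs of unit vectors with $G\xi=|G\xi|y$ form a closed set. By compactness, some finite subset $G_1,\dots,G_N$ is not aligned. Take as input space

$$\mathcal U=\Big\{(u_1,\dots,u_N)\in(\mathbb R^n)^N:\ \sum_iG_i^\top u_i=0\Big\}\cong\mathbb R^m,$$

and let $B_iu=u_i$. Then $\sum_iG_i^\top B_i=0$ and $\mathcal U^\perp=\{(G_i\xi)_i:\xi\in\mathbb R^n\}$.

Suppose $y^\top\sum_i\theta_iB_i=0$ for convex weights $\theta_i$ and a unit vector $y$. Then $(\theta_iy)_i\in\mathcal U^\perp$, so $G_i\xi=\theta_iy$ for some $\xi\neq0$. This would make the $G_i$ aligned. Hence all convex combinations of the $B_i$ have rank $n$. By compactness, the first claim holds for $\mathcal B_i=B_i+[-\delta,\delta]^{n\times m}$ when $\delta>0$ is small.

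Since $\sum_i\langle G_i,B_iK\rangle=0$, we have

$$\sum_i\max_{B\in\mathcal B_i}\langle G_i,BK\rangle=\delta\sum_i\sum_{j,l}\big|(G_iK^\top)_{jl}\big| .$$

The $G_i$ have no common kernel, so the right side is positive for $K\ne0$. ∎

This already settles the first question.

**Theorem V.2 (The threshold is sharp).** Fix any norm on $\mathbb R^n$, $n\ge2$, and any $a>1$. There is a polytope of fully actuated plants, all with $A=aI$, on which Algorithm 1 of [1] has

$$\lambda_t=a,\qquad u_t=0,\qquad \mathcal P_t=\mathcal P_0\qquad\text{for all }t.$$

This holds for every horizon, adaptation margin, true plant, initial state and admissible disturbance.

*Proof.* Let $\mathcal G$ consist of all matrices $fv^\top$ with $\|v\|=\|f\|_*=f^\top v=1$, where $\|\cdot\|_*$ is the dual norm. Suppose $\mathcal G$ is aligned by $\xi,y$. Then every $v$ with $v^\top\xi\ne0$ has a norming functional parallel to $y$. Thus $\|v\|=|y^\top v|/\|y\|_*$ on a dense set, which is impossible for $n\ge2$.

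Apply (Lem. V.1) and let $\mathcal B=\operatorname{conv}\bigcup_i\mathcal B_i$. Every $G\in\mathcal G$ satisfies $\langle G,I\rangle=1$ and $\langle G,X\rangle\le\|X\|$ for all $X$. Therefore

$$\max_{B\in\mathcal B}\|I+BK\|>1\qquad\text{for all }K\ne0. \tag{4}$$

Take the plants $\{aI\}\times\mathcal B$. For any response, put $K=\sum_ka^{-k}M(k)$. Telescoping gives $\sum_ka^{-k}\Delta_k=-(I+BK)$, and so

$$\sum_{k=1}^T\|\Delta_k\|\ \ge\ a\|I+BK\|+\sum_{k=2}^T(1-a^{1-k})\|\Delta_k\| . \tag{5}$$

The idle response, with $M=0$ and $R(k)=0$ for $k\ge2$, has margin $a$.

Consider any response with margin at most $a$. By (4) and (5) it has $K=0$, and then $\Delta_k=0$ for all $k\ge2$ and all $B\in\mathcal B$. As $\mathcal B$ has interior, $M(k)=0$ for $k\ge2$. Now $K=0$ gives $M(1)=0$, and backward substitution gives $R(k)=0$ for $k\ge2$. So the idle response is the unique minimizer of (1) over $\mathcal P_0$.

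While $u=0$, the data do not depend on $B$, so the polytope stays the same. Keeping the idle response satisfies the adaptation constraint, and $a>\lambda^*$ excludes the performance step. The claim follows by induction. ∎

## VI. STABILITY FROM PREDICTABLE BLOCKS

Consider a controller that acts in blocks of length $T$:

$$u_{t+k-1}=M_t(k)x_t,\qquad t\in\{0,T,2T,\dots\},\quad 1\le k\le T. \tag{6}$$

The scheme (2) is the case $T=1$. Call the block starting at $t$ *$\varepsilon$-predictable* if

$$|x_{s+1}-\Theta(\alpha)\zeta_s|\le\varepsilon|x_t|\qquad\text{for all }\alpha\in\mathcal P_t,\quad t\le s<t+T .$$

**Lemma VI.1.** Suppose that $\|M_t(k)\|_2\le\bar M$. Suppose also that, for some $\varepsilon,\rho\in(0,1)$, every $\varepsilon$-predictable block satisfies $|x_{t+T}|\le\rho|x_t|$. Define

$$Z=T\kappa^T(1+\bar M),\qquad C=(3DZ/\varepsilon)^2,\qquad q=p\lceil2\log_2(C+4)\rceil,\qquad \chi=6\sqrt q\,\eta/\varepsilon .$$

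Let $g\ge1$ be such that every block satisfies $|x_{t+T}|\le g\max\{|x_t|,\chi\}$. The value $g=2Z$ always qualifies. Then

$$|x_{\ell T}|\le\max\big\{(g/\rho)^q\rho^\ell|x_0|,\ g^q\chi\big\}\qquad\text{for all }\ell\ge0, \tag{7}$$

and $|\zeta_s|\le Z\max\{|x_t|,\chi\}$ within the block starting at $t$.

*Proof.* Write $Y=\max\{|x_t|,\chi\}\ge\eta$. Within a block, $|\zeta_t|\le(1+\bar M)Y$ and $|\zeta_{s+1}|\le\kappa|\zeta_s|+(1+\bar M)Y$. Hence $\kappa|\zeta_s|\le ZY$. This gives the last claim and $|x_{t+T}|\le2ZY$.

Call a block *bad* if $|x_t|>\chi$ and it is not $\varepsilon$-predictable. Suppose there are $q$ bad blocks, starting at $t_1<\dots<t_q$. Since $\eta<\varepsilon|x_{t_i}|/2$, block $i$ provides a parameter $\alpha_i\in\mathcal P_{t_i}$, a time $s_i$ and a unit vector $b_i$ with

$$b_i^\top E_i\zeta_{s_i}>\tfrac{\varepsilon}{2}|x_{t_i}|,\qquad E_i=\Theta(\alpha_i-\alpha^*).$$

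We work in the Euclidean space $\Theta(\mathbb R^p)$, which has dimension at most $p$. Let $\psi_i$ be the orthogonal projection of $b_i\zeta_{s_i}^\top/|x_{t_i}|$ onto it. Then $\|\psi_i\|_F\le Z$ and $\langle\psi_i,E_i\rangle>\varepsilon/2$.

For $j<i$, both $\alpha_i$ and $\alpha^*$ are consistent with the transition at time $s_j$. Thus $|E_i\zeta_{s_j}|\le2\eta$ and $|\langle\psi_j,E_i\rangle|\le\varepsilon/(3\sqrt q)$. Put

$$\Gamma_i=\frac{\varepsilon^2}{9D^2}I+\sum_{j<i}\psi_j\otimes\psi_j .$$

Then $\langle E_i,\Gamma_iE_i\rangle\le2\varepsilon^2/9<\varepsilon^2/4$. Cauchy–Schwarz gives $\langle\psi_i,\Gamma_i^{-1}\psi_i\rangle>1$, so $\det\Gamma_{i+1}>2\det\Gamma_i$. Bounding the determinant by the trace yields

$$2^q<(1+qC/p)^p .$$

However, $b=q/p\ge4$ satisfies $2^{b/2}\ge b$ and $2^{b/2}\ge C+4$, so $2^b\ge1+bC$. This is a contradiction, and there are fewer than $q$ bad blocks.

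If all blocks before time $\ell T$ start above $\chi$, each multiplies $|x|$ by at most $\rho$, or by at most $g$ if it is bad. This gives the first term of (7). Otherwise, the last block that starts at or below $\chi$ ends at or below $g\chi$, and at most $q-1$ further factors $g$ follow. This gives the second term. ∎

## VII. MARGINS FOR ROBUST AND ADAPTIVE CONTROL UNDER LARGE UNCERTAINTY

### A. Single System Case: Horizon One

A *trap* for a matrix norm is a polytope of fully actuated plants with two properties:

- all its plants satisfy $Av=2v$ for one vector $v\ne0$;
- $K=0$ is the unique minimizer of $\max\|A+BK\|$ over these plants.

On a trap, the scheme (2) with $x_0=v$ and $w=0$ has $\mathcal P_t=\mathcal P_0$ and $x_t=2^tv$, for every $\sigma\ge0$. Since the minimizer is unique, no tie-breaking rule can prevent this.

We will use the following classical result twice.

**Fact (Kakutani [11], James [12]).** A real normed space of finite dimension at least three is Euclidean if every hyperplane through the origin is the range of a linear projection of norm one.

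**Theorem VII.1 (Necessity).** Let $n\ge3$, and let $\|\cdot\|$ be any norm on $\mathbb R^{n\times n}$ that has no trap. Then there are invertible $U,V$ such that $\|X\|=\|UXV\|_F$ for every singular $X$.

*Proof.* For $\|X\|=1$, write

$$\partial(X)=\{G:\ \langle G,X\rangle=1,\ \ \langle G,Y\rangle\le\|Y\|\text{ for all }Y\}.$$

*Step 1: the gradients are aligned.* For a unit vector $v$ and $z>0$, let

$$\Sigma(v,z)=\{X:\ \|X\|=1,\ Xv=zv\}.$$

Suppose that the union of the sets $\partial(X)$, $X\in\Sigma(v,z)$, is not aligned. Then (Lem. V.1) gives matrices $G_i\in\partial(X_i)$ and polytopes $\mathcal B_i$. Consider the convex hull of the sets $\{(2/z)X_i\}\times\mathcal B_i$. Its plants are fully actuated and satisfy $Av=2v$. The gain $K=0$ has margin $2/z$. For $K\ne0$, some $i$ and $B\in\mathcal B_i$ give

$$\|(2/z)X_i+BK\|\ge2/z+\langle G_i,BK\rangle>2/z .$$

This is a trap. Hence there are unit vectors $\xi(v,z)$ and $y(v,z)$ with

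$$G\,\xi(v,z)\in\mathbb R_+\,y(v,z)\qquad\text{for all }X\in\Sigma(v,z),\ G\in\partial(X). \tag{8}$$

*Step 2: projections contract.* Fix $v$. Choose $z_j\downarrow0$ along which $\xi(v,z_j)\to\xi$ and $y(v,z_j)\to y$.

Let $Xv=0$ and $\|X\|=1$. For large $j$ there are $c_j\to1$ with $c_jX+z_jvv^\top\in\Sigma(v,z_j)$. A limit point of subgradients at these matrices is some $G\in\partial(X)$ with $G\xi\in\mathbb R_+y$. Therefore

$$\|X+b\xi^\top\|\ge1+b^\top G\xi\ge1\qquad\text{whenever }b^\top y\ge0.$$

Applying this to $(-X,-b)$ removes the restriction on $b$. By homogeneity, $\|X+b\xi^\top\|\ge\|X\|$ for all $b$ and all $X$ with $Xv=0$.

We have $\xi^\top v\ne0$, since otherwise $X=-b\xi^\top$ would violate this inequality. So $\Pi_v=I-v\xi^\top/(\xi^\top v)$ is defined, and $\|Y\Pi_v\|\le\|Y\|$ for every $Y$.

In particular, $\Pi_v^\top$ is a norm-one projection onto $v^\perp$ for the vector norm $h\mapsto\|e_1h^\top\|$. By the Fact, this norm equals $|V^\top h|$ for some invertible $V$. Norm-one projections in Euclidean space are orthogonal, so $V^{-1}\Pi_vV$ is the orthogonal projection with kernel $\mathbb RV^{-1}v$.

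Replace the norm by $X\mapsto\|VXV^{-1}\|$. This is a change of state coordinates, so it affects neither the absence of traps nor the conclusion. The new norm satisfies (8), with new vectors $\xi$ and $y$. Every orthogonal projection is a product of ones with one-dimensional kernel, so the new norm also satisfies

$$\|YP\|\le\|Y\|\qquad\text{for every }Y\text{ and every orthogonal projection }P. \tag{9}$$

*Step 3: orthogonal invariance.* We claim that

$$\|XO\|=\|X\|\qquad\text{for singular }X\text{ and orthogonal }O. \tag{10}$$

Let $Xe=0$ for a unit vector $e$, and let $h\perp e$ be a unit vector. Write $X=X'+(Xh)h^\top$, where $X'$ vanishes on the plane spanned by $h,e$. Put $h_\varphi=h\cos\varphi+e\sin\varphi$. Let $P_\varphi$ project orthogonally onto the span of $h_\varphi$ and the orthogonal complement of that plane. Then

$$XP_{\varphi/j}P_{2\varphi/j}\cdots P_\varphi=X'+\cos^j(\varphi/j)\,(Xh)h_\varphi^\top .$$

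Letting $j\to\infty$ and using (9), we get $\|XO\|\le\|X\|$ for every rotation $O$ in a plane containing $e$.

Let $O_b$ denote the reflection along a unit vector $b$. Then $XO_b=XO_eO_b$, and $O_eO_b$ is such a rotation. So no reflection increases the norm of a singular matrix. Reflections generate the orthogonal group, and (10) follows.

*Step 4: the direction of the gradients.* By (10), the vector norm $\|b\|_c=\|bh^\top\|$ does not depend on the unit vector $h$.

Fix a unit vector $e$ and put $P=I-ee^\top$. Call $(X,G)$ a *pair* if $\|X\|=1$, $G\in\partial(X)$ and $Xe=Ge=0$. Every $X$ of norm one with $Xe=0$ belongs to a pair, because (9) allows us to replace $G$ by $GP$.

For a pair and an orthogonal $O$ we have $GO\in\partial(XO)$, since

$$\langle GO,Y\rangle=\langle G,YO^\top P\rangle\le\|YO^\top P\|=\|YO^\top PO\|\le\|Y\| .$$

Take $h\perp e$ such that $v=Xh$ is a unit vector. We claim that

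$$Gh\in\mathbb R\,y(v,z)\qquad\text{for all sufficiently small }z>0. \tag{11}$$

For small $z$, the vector $b=zh+\sqrt{1-z^2|h|^2}\,e$ is a unit vector with $Xb=zv$. If $O$ is orthogonal and $Ov=b$, then $XO\in\Sigma(v,z)$.

Write $\xi(v,z)=cv+\xi'$ with $\xi'\perp v$. Applying (8) to all such $O$ gives

$$cGb\pm Gb'\in\mathbb R_+\,y(v,z)\qquad\text{for all }b'\perp b\text{ with }|b'|=|\xi'| .$$

If $c=0$, then $G$ vanishes on $b^\perp$. This gives $1=\langle G,X\rangle=z\,v^\top Gb$, which fails for $z<1/\|G\|_2$. So $c\ne0$. Adding the two relations and using $Gb=zGh$ proves (11).

Now let $f$ be any norming functional of $v$ for $\|\cdot\|_c$, and let $h'\perp e$ be a unit vector. Then $(vh'^\top/\|v\|_c,\ fh'^\top)$ is a pair, because

$$f^\top Yh'\le\|Yh'h'^\top\|\le\|Y\| .$$

By (11), $f\in\mathbb R\,y(v,z)$ for small $z$. Any two norming functionals of $v$ are thus parallel, and hence equal.

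Denote the unique norming functional of a nonzero vector $v$ by $f(v)$. It is continuous, odd and invariant under positive scaling. Comparing with (11), every pair satisfies

$$Gh\in\mathbb R\,f(Xh)\qquad\text{whenever }h\perp e,\ Xh\ne0. \tag{12}$$

*Step 5: identification of the norm.* Take a pair in which $X$ has rank $n-1$. We first show that $G$ is injective on $e^\perp$.

Otherwise, choose nonzero $h_0,h_1\perp e$ with $Gh_0=0$ and $Gh_1\ne0$. By (12), $f(X(h_1+sh_0))$ is parallel to $Gh_1$ for all real $s$. It has dual norm one and is continuous in $s$, so it is constant. But its limits as $s\to\pm\infty$ are $\pm f(Xh_0)$, a contradiction.

Thus (12) places $f(v)$ in the range of $G$ for every nonzero $v\in\operatorname{ran}X$. Choose $b\ne0$ with $G^\top b=0$. Then

$$\|v+sb\|_c\ge f(v)^\top(v+sb)=\|v\|_c\qquad\text{for all such }v\text{ and all }s.$$

So $b\notin\operatorname{ran}X$, and the projection onto $\operatorname{ran}X$ along $b$ has norm one. Every hyperplane arises as $\operatorname{ran}X$. By the Fact, $\|v\|_c=|Uv|$ for an invertible $U$, which does not depend on $e$.

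Now (12) says that $Gh$ is a multiple of $U^\top UXh$ for every $h\perp e$. A linear map for which every nonzero vector is an eigenvector is scalar. Together with $\langle G,X\rangle=1$, this gives

$$G=U^\top UX/\|UX\|_F^2 .$$

Consequently, the locally Lipschitz function $\log\|X\|-\log\|UX\|_F$ has zero gradient almost everywhere on the connected set $\{X\ne0:Xe=0\}$. It is therefore constant, and rank-one matrices show that the constant is zero. Since $e$ was arbitrary, the proof is complete. ∎

For example, every Schatten norm and every entrywise norm with exponent different from 2 has a trap in dimension three. These norms violate the parallelogram law on matrices whose last column is zero.

**Theorem VII.2 (Sufficiency).** Every weighted Frobenius norm is stabilizing. For each polytope of fully actuated plants, every sufficiently small $\sigma>0$ works.

*Proof.* Let $\|X\|=\|UXV\|_F$, $Q=U^\top U$ and $W=VV^\top$. Define

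$$\Lambda=\max_{\alpha\in\mathcal P_0}\|A(\alpha)\|,\qquad\beta=\min_{\alpha\in\mathcal P_0,\ |y|=1}|B(\alpha)^\top Qy|>0 .$$

Comparison with $K=0$ gives $\sigma\|K_t\|_F\le\Lambda$, so the gains are bounded. By (3), there is a measure $\nu$ on $\mathcal P_t$ with

$$\mathbb E_\nu\big[B^\top Q(A+BK_t)\big]=-\sigma^2K_tW^{-1}.$$

Multiply this identity by $x_t$. In an $\varepsilon$-predictable step, $(A+BK_t)x_t$ is within $\varepsilon|x_t|$ of $x_{t+1}$ for every model in $\mathcal P_t$. By convexity, $\mathbb E_\nu B$ is the input matrix of a plant in $\mathcal P_t$. Hence

$$\beta|x_{t+1}|\le\big(\sigma\Lambda\|W^{-1}\|_2+\varepsilon\kappa\|Q\|_2\big)|x_t| .$$

For small $\sigma$ and $\varepsilon$, (Lem. VI.1) applies with $\rho=1/2$. ∎

**Corollary VII.3 (Characterization).** Let a norm be defined on square matrices of every size, and suppose it is unchanged by appending a zero row and a zero column. It is stabilizing in every dimension if and only if it is a weighted Frobenius norm in every dimension.

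*Proof.* Sufficiency is (Thm. VII.2). Conversely, a stabilizing norm has no trap. Applying (Thm. VII.1) in dimension $n+2$ to the singular matrices $\operatorname{diag}(X,0,0)$ gives $\|X\|=\|U_1XV_1\|_F$, where $U_1$ and $V_1$ have rank $n$. Take $U=(U_1^\top U_1)^{1/2}$ and $V=(V_1V_1^\top)^{1/2}$. ∎

**Remark 1.** Convexity of the model set is needed. For the two plants $x_{t+1}=2x_t\pm u_t$, the minimax gain is zero in every norm.

### B. Single System Case: General Horizon

We will now drop full actuation. The system level parametrization helps here because its residuals are affine in $\alpha$ for every horizon, so that averaging over models still produces a plant in the polytope.

**Assumption 1.** There are $T$ and $L\ge1$ such that each $\alpha\in\mathcal P_0$ has its own response with

$$\Delta_k(\alpha)=0\quad(k<T),\qquad\|\Delta_T(\alpha)\|_2\le\tfrac12,\qquad\left\|\begin{bmatrix}R(k)\\M(k)\end{bmatrix}\right\|_2\le L .$$

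**Remark 2.** This holds whenever every plant in $\mathcal P_0$ is stabilizable. A stabilizing gain $K$ and its quadratic Lyapunov function remain valid near the plant they were designed for. A finite cover then gives uniform exponential bounds, and we can take $R(k)=(A+BK)^{k-1}$ and $M(k)=KR(k)$ with $T$ large.

Put $H=T\kappa^TL$ and fix $\mu\ge100H^3$. At each $t\in\{0,T,2T,\dots\}$, solve the convex problem

$$\Lambda_t^2=\min_{R,M}\ \max_{\alpha\in\mathcal P_t}\ \sum_{k=1}^T\Big(\mu^{T-k}\|\Delta_k(\alpha)\|_F^2+\mu^{-1}\|M(k)\|_F^2\Big) \tag{13}$$

and apply a minimizer through (6). A minimizer exists because the objective is coercive. As in [1], the margins do not increase with time, since the sets $\mathcal P_t$ shrink.

**Theorem VII.4.** Under (Ass. 1), the controller (6), (13) keeps the state and the input bounded for every true plant, initial state and admissible disturbance, whatever the value of $\Lambda_0$. The bounds of (Lem. VI.1) hold with

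$$\rho=\tfrac23,\qquad\varepsilon=\mu^{-T},\qquad\bar M=\sqrt\mu\,\Lambda_0,\qquad g=2\max\{1,\Lambda_0\}.$$

*Proof.* The bound $\bar M$ follows from $\Lambda_t\le\Lambda_0$. Fix a block and write

$$r_k=R(k)x_t,\qquad m_k=M(k)x_t,\qquad d_k(\alpha)=\Delta_k(\alpha)x_t,\qquad\omega_k=\mu^{T-k}.$$

Let $h_k=r_k-x_{t+k-1}$ be the difference between the planned and the actual state. Let $e_k(\alpha)=x_{t+k}-\Theta(\alpha)\zeta_{t+k-1}$ be the prediction error. For every $\alpha$,

$$d_k(\alpha)=h_{k+1}-A(\alpha)h_k+e_k(\alpha),\qquad h_1=0,\qquad h_{T+1}=-x_{t+T}. \tag{14}$$

*Growth in an arbitrary block.* At $\alpha=\alpha^*$ the errors $e_k$ are the disturbances. Solving (14) and applying Cauchy–Schwarz gives

$$|x_{t+T}|\le(1-\kappa^2/\mu)^{-1/2}\Lambda_t|x_t|+H\eta .$$

Since $\kappa^2/\mu\le1/100$ and $H\eta\le H\varepsilon\chi/6\le\chi/600$, the stated value of $g$ is valid.

It remains to prove contraction in an $\varepsilon$-predictable block. If $x_t=0$, such a block stays at zero. Otherwise, divide all vectors by $|x_t|$, so that $|x_t|=1$ and $|e_k(\alpha)|\le\varepsilon$ on $\mathcal P_t$.

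*Optimality condition.* Take $\nu$ from (3). A bar on a function of $\alpha$ will denote its $\nu$-mean, and $\|\cdot\|_\nu$ its $L^2(\nu)$ norm. Varying $(R(k),M(k))$ in the direction $(r_k'x_t^\top,m_k'x_t^\top)$ gives

$$\sum_k\omega_k\,\mathbb E_\nu\big[d_k^\top(r'_{k+1}-Ar'_k-Bm'_k)\big]+\mu^{-1}\sum_km_k^\top m'_k=0 \tag{15}$$

for all vectors $r'_k,m'_k$ with $r'_1=r'_{T+1}=0$.

*The residuals barely depend on the model.* Put

$$y_k=\omega_k\|d_k\|_\nu,\qquad y=y_T,\qquad S=\max_{1\le k\le T}\omega_k(\kappa|h_k|+\varepsilon),\qquad\theta=H^2/\mu .$$

By (14), $\omega_k\|d_k-\bar d_k\|_\nu\le S$.

For $k<T$, varying only $r'_{k+1}$ in (15) gives $\omega_k\bar d_k=\omega_{k+1}\mathbb E_\nu[A^\top d_{k+1}]$. Hence $\omega_k|\bar d_k|\le\kappa y_{k+1}$ and $y_k\le\kappa y_{k+1}+S$. Iterating backwards from $k=T$,

$$\omega_k|\bar d_k|\le H(y+S)\qquad(k<T).$$

Averaging (14) and iterating forwards gives

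$$\kappa|h_k|\le\sum_{j<k}\kappa^{k-j}\big(|\bar d_j|+\varepsilon\big).$$

We have $\omega_k/\omega_j\le1/\mu$ for $j<k$, and $\omega_k\varepsilon\le1/\mu$. The last two displays therefore yield $S\le\theta(y+S+1)$. Since $\theta\le1/2$,

$$S\le2\theta(y+1). \tag{16}$$

*Comparison with the averaged plant.* By convexity, $\bar\alpha=\mathbb E_\nu\alpha$ lies in $\mathcal P_t$. Define $r_k^\circ$, $m_k^\circ$ and $d_k^\circ(\alpha)$ from the response that (Ass. 1) provides for $\bar\alpha$. The residuals are affine in $\alpha$, so

$$\bar d^{\,\circ}_k=0\quad(k<T),\qquad|\bar d^{\,\circ}_T|\le\tfrac12,\qquad\|d_k^\circ-\bar d^{\,\circ}_k\|_\nu\le\kappa L .$$

Insert $r'=r^\circ-r$ and $m'=m^\circ-m$ into (15). This gives

$$\sum_k\omega_k\|d_k\|_\nu^2=\sum_k\omega_k\,\mathbb E_\nu[d_k^\top d_k^\circ]+\mu^{-1}\sum_k\big(m_k^\top m_k^\circ-|m_k|^2\big).$$

The left side is at least $y^2$. On the right, split each expectation into a product of means and a covariance. With (16) we obtain

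$$y^2\le\frac y2+T\kappa L\,S+\frac{TL^2}{4\mu}\le\frac y2+3H\theta(y+1)\le\frac y2+\frac{3}{100}(y+1).$$

It follows that $y\le0.6$, and then $S\le0.032$ by (16). Finally, averaging (14) at $k=T$ gives

$$|x_{t+T}|\le|\bar d_T|+\kappa|h_T|+\varepsilon\le y+S\le\tfrac23 .$$

All hypotheses of (Lem. VI.1) are now verified. ∎

The proof does not require the margin to fall below 1 at any time. Directions that the trajectory does not visit may remain uncertain forever. Under the Frobenius margin, the response to each vector is separately optimal for one common measure $\nu$, so those directions cannot block progress in the others.

### C. Large-Scale System Case

The distributed scheme of [1] lets each subsystem minimize the worst case of its own column. The columns then no longer share one measure $\nu$. The next example shows that using the Euclidean norm in each column does not repair the scheme.

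**Proposition 1.** Let $n\ge3$ and $a>1$. Suppose that $u_t=K_tx_t$, where column $i$ of $K_t$ minimizes $\max_{\alpha\in\mathcal P_t}\|(A(\alpha)+K)e_i\|$ for a strictly convex vector norm. There is a polytope of ring systems with $n$ scalar subsystems and $B=I$ on which $x_0=\mathbf 1$ and $w=0$ give $x_t=(-a)^t\mathbf 1$.

*Proof.* Use the ring of (Sec. II) with $n$ links. Give each row its own three parameters, nonnegative with sum $2a$.

The three uncertain entries of column $i$ belong to different rows, so they range independently over $[0,2a]$. This box is centrally symmetric. In a strictly convex norm, its midpoint is therefore the unique center of a smallest enclosing ball. Hence $K$ has the entry $-a$ in each of the three positions of every row, and zeros elsewhere.

Every model satisfies $A\mathbf 1=2a\mathbf 1$, and so $(A+K)\mathbf 1=-a\mathbf 1$. All models predict the trajectory exactly, the polytope never changes, and the claim follows by induction. ∎

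Here every subsystem has all the data without delay, so the failure comes only from splitting the minimax problem.

## VIII. CONCLUSION AND FUTURE WORK

We have shown that the small-uncertainty threshold of [1] is sharp for its algorithm, for every norm in dimension at least two and every horizon. At horizon one, among norms unaffected by zero padding, weighted Frobenius norms are exactly those for which penalized worst-case redesign stabilizes all polytopes of fully actuated plants. With a suitable horizon, weights and periodic restart, the centralized Frobenius design stabilizes every polytope of stabilizable plants.

Two questions remain open. In a fixed dimension, (Thm. VII.1) determines the norm only on singular matrices, and we have not classified its possible values on invertible ones. The design (13) is also centralized, and its bounds depend on the size of the system. Since the problem splits into columns once $\nu$ is fixed, it is natural to ask how closely neighboring subsystems must agree on this measure for a scalable version to be stable.
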